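# A Short Proof of the Test Regret Bound for Sequentially Rule-Adaptive Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment rule learned from an adaptive trial is a function of dependent observations. Gao, Liu and Zeng (2022) bounded the test regret of outcome weighted learning in such a trial using martingale bracketing, sequential Rademacher complexity and two concentration theorems for suprema. We give a short, self-contained proof of their bound that needs none of these tools. Two candidate patients are drawn in advance for each place in the trial, and a fair coin decides who is enrolled. Given the candidates, the symmetrized loss is sub-Gaussian in one fixed $L_2$ metric, however the design adapts. One ordinary chaining argument then treats the pilot trial, the main trial and the tail probability together. The resulting bound has an explicit constant, no logarithmic factor, and $\epsilon_n^{-1}$ in place of $\epsilon_n^{-2}$, where $\epsilon_n$ is the lower bound on the assignment probabilities. A short extension recovers the known order $(n\epsilon_n)^{-1/2}$.

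**Keywords:** Chaining, contextual bandit, individualized treatment rule, outcome weighted learning, symmetrization

## 1. Introduction

The better of two treatments often differs from one patient to another. An individualized treatment rule (ITR) makes the choice from the patient's covariates, and outcome weighted learning (OWL; Zhao et al., 2012) estimates such a rule by minimizing a weighted hinge loss. Gao et al. (2022) proposed the sequentially rule-adaptive trial (SRAT), in which the rule is refitted after every patient and guides the next assignment. Their main result, Theorem 1, bounds the regret of the final rule on new patients. The difficulty is that each assignment, and hence each weight in the loss, depends on all earlier outcomes.

Their proof has four stages. The expected supremum of a martingale process is bounded by chaining with brackets, using truncation at every scale and Freedman's inequality. That estimate is converted into a bound on sequential Rademacher complexity. A concentration theorem of Rakhlin et al. (2015) then gives a tail bound for the main trial, and Talagrand's inequality gives one for the pilot trial.

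Other routes to bounds of this kind are known. Bibaut et al. (2021) extended the adaptive chaining of Ossiander (1987) to importance weighted martingales and obtained a better dependence on the exploration probability. For deterministic policies, Zhan et al. (2024) passed to a tree Rademacher process, fixed the covariates, and chained on an event that controls the quadratic variation. Jin et al. (2022) and Whitehouse et al. (2026) use related arguments.

The work closest to ours concerns independent covariates with adaptively chosen labels. Rakhlin et al. (2011) showed that classical Rademacher complexity governs this setting, by comparing it with a distribution-dependent sequential complexity defined on random trees. Okoroafor et al. (2026, Section 1.2) used that machinery to obtain a high-probability uniform bound for adaptively chosen Lipschitz losses. To reach an entropy bound by this route, one needs sequential symmetrization, the comparison of the two complexities, a concentration step and chaining.

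In this paper we show that symmetrization and ordinary chaining suffice. We write the whole trial as a function of independent seeds and condition on two candidate seeds per patient. Adaptivity then affects only the coefficients of a sum of random signs, and these coefficients have bounds that do not involve the history. Since chaining needs only bounds on increments, no comparison of complexities is required. Since we chain the moment generating function, no concentration theorem is required either. There is no truncation and no separate analysis of the pilot trial. The probabilistic inequalities we take as known are those of Jensen, Hölder and Markov.

The individual devices are classical. The second sample goes back to Vapnik and Chervonenkis (1971), and letting the signs select the history is the sequential symmetrization of Rakhlin et al. (2011, 2015). The increment bound is the argument of Azuma (1967). The entropy integral is due to Dudley (1967), and Hölder's inequality is used across scales as in Buldygin and Kozachenko (2000). Our contribution is the shorter argument, and we prove each of these steps in the form we need.

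Section 2 sets up the estimator and the trial. Section 3 states the results and the key lemma, and Section 4 discusses their scope. Appendices A to C contain the complete proof of the main theorem. Appendix D proves the extension.

## 2. Methodology

Each patient has covariates $X\in\mathcal X$ with distribution $P$, a treatment $A\in\{1,-1\}$ and a reward $R$. Let $\mu(x,a)$ be the mean reward of treatment $a$ at covariate value $x$. A measurable function $f:\mathcal X\to\mathbb R$ defines the ITR $\operatorname{sign}\{f\}$, where $\operatorname{sign}\{0\}=1$. Its value is
$$\mathcal V(f)=\mathbb E\,\mu(X,\operatorname{sign}\{f(X)\}).$$
The value is maximized by $\mathcal D^*(x)=\operatorname{sign}\{\mu(x,1)-\mu(x,-1)\}$.

### 2.1 Sequentially Rule-Adaptive Trials

A pilot trial of $n_0$ patients is followed by a main trial of $n\ge1$ patients. We number all $N=n_0+n$ patients consecutively and write $H_i$ for the first $i$ records $(X_j,A_j,R_j)$. Given $H_{i-1}$ and $X_i$, patient $i$ receives treatment $a$ with a known probability $\pi_i(a;H_{i-1},X_i)$. In SRAT this probability is built from the current estimated ITR, but its form plays no role below.

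**Assumption 1** *For every $i$, $X_i$ has distribution $P$ and is independent of $H_{i-1}$, and $\mathbb E(R_i\mid H_{i-1},X_i,A_i)=\mu(X_i,A_i)$.*

This is all we need from the sampling model of Gao et al. (2022, Section 2), including their ignorability and consistency assumptions.

### 2.2 Learning Algorithm for the Final ITR

Let $\phi(t)=\max\{1-t,0\}$, and let $\mathcal F$ be a class of measurable functions. The final OWL estimate is
$$\hat f_n\in\arg\min_{f\in\mathcal F}\ \sum_{i=1}^N\frac{R_i\,\phi(A_if(X_i))}{\pi_i(A_i;H_{i-1},X_i)}.\tag{1}$$
As usual, the minimizer is taken so that $\hat f_n(x)$ is jointly measurable in the data and $x$. The corresponding population risk is
$$L(f)=\mathbb E\sum_{a=\pm1}\mu(X,a)\,\phi(af(X)).$$

## 3. Theoretical Results for SRAT

### 3.1 Performance Guarantee for the Test Set

Let $F=\sup_{f\in\mathcal F}|f|$, and let $N_{[]}(\eta,\mathcal F,L_2(Q))$ denote the bracketing number. As in Gao et al. (2022), set
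$$b=\sup_{f\in\mathcal F}\|f\|_\infty,\qquad J=\sup_Q\int_0^{\|F\|_{Q,2}}\sqrt{1+\log N_{[]}(\eta,\mathcal F,L_2(Q))}\,\mathrm d\eta,$$
where $Q$ ranges over all probability measures on $\mathcal X$.

**Assumption 2** *There are constants $1/2\ge\epsilon_1\ge\dots\ge\epsilon_n>0$ such that $\pi_i(a;H_{i-1},X_i)\ge e_i$ almost surely for both treatments, where $e_i=1/2$ for $i\le n_0$ and $e_{n_0+j}=\epsilon_j$.*

**Assumption 3** *The rewards satisfy $|R_i|\le r$ almost surely, and $r$, $b$ and $J$ are positive and finite.*

**Assumption 4** *The class $\mathcal F$ contains an optimal function $f^*$, meaning a minimizer of $L$ over all bounded measurable functions.*

**Theorem 1** *Let Assumptions 1–3 hold, and fix $f^\circ\in\mathcal F$ and $\delta>0$. With probability greater than $1-e^{-\delta}$,*
$$L(\hat f_n)-L(f^\circ)\le\frac{12\,r\,(J+b\sqrt\delta)}{n_0+n}\Big(4n_0+\sum_{j=1}^n\epsilon_j^{-2}\Big)^{1/2}.\tag{2}$$
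*If Assumption 4 also holds and $f^\circ=f^*$, then on the same event $\mathcal V(f^*)-\mathcal V(\hat f_n)$ is at most the right-hand side of (2). In particular,*
$$\mathcal V(f^*)-\mathcal V(\hat f_n)\le\frac{C}{n_0+n}\left[(J+\sqrt{\delta b})\,r\sqrt{n_0}+rb\delta+\frac{r^2bJ}{\epsilon_n^2}\sqrt{\delta n\log^3n}\right],\tag{3}$$
*where $C$ depends only on $\delta,r,b,J$ and, when $n=1$, on $\epsilon_1$.*

**Remark 2** Inequality (3) is Theorem 1 of Gao et al. (2022), whose constant may depend on $\delta,r,b,J$ and the whole sequence $\{\epsilon_j\}$. Our Assumption 2 is their Assumptions 3 and 4 with $c_0=0.5$. Our Assumption 3 adds nothing to their Assumptions 5 and 6, because (3) is trivial when one of $r,b,J$ is zero or infinite. For $n_0=O(n)$, the order of (3) is $\epsilon_n^{-2}n^{-1/2}\log^{3/2}n$, while that of (2) is at most $\epsilon_n^{-1}n^{-1/2}$.

**Remark 3** Assumption 4 makes explicit the sense in which $f^*$ must be optimal. Gao et al. (2022) introduce $f^*$ through $\operatorname{sign}\{f^*\}=\mathcal D^*$. Before their theorem they assume $f^*\in\mathcal F$ and record the inequality
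$$0\le\mathcal V(f^*)-\mathcal V(f)\le L(f)-L(f^*),\tag{4}$$
which their proof uses for every measurable $f$. Inequality (4) immediately implies Assumption 4, and Lemma 9 proves the converse for bounded $f$. We therefore work under the same premise. The next example shows that the sign condition alone cannot give (3).

**Example 1** Let $\mathcal X$ be a single point and let all assignment probabilities be $1/2$. Let the reward be $1$ under treatment $1$ and $1/2$ under treatment $-1$, and let $\mathcal F$ consist of the constants $4$ and $-1$. The constant $4$ has the optimal sign, but $L(4)=5/2>2=L(-1)$. As $n_0\to\infty$ with everything else fixed, the law of large numbers gives $\hat f_n=-1$ with probability tending to one. The regret is then $1/2$, whereas the right-hand side of (3) tends to zero.

**Remark 4** Avoiding worst-case sequential Rademacher complexity also closes a gap. The thresholds $\operatorname{sign}\{x-t\}$ on $[0,1]$ have bracketing numbers $O(\eta^{-2})$ uniformly in $Q$, so $J<\infty$. Yet they match every sign sequence along a bisection tree, so their sequential Rademacher complexity is $1$ at every depth. That complexity therefore admits no general bound of order $J/\sqrt n$. Appendix C of Gao et al. (2022) reaches such a bound by applying a lemma proved for independent covariates inside a supremum over all process laws. Our proof has no such step.

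We now describe the construction behind the proof. A *seed* is a triple $\xi=(X,U,\tilde U)$ with independent entries, where $X\sim P$ and $U,\tilde U$ are uniform on $(0,1)$. Let $\nu$ be its law. Given $H_{i-1}$, a seed produces a record as follows:

- the treatment is $A=1$ if $U\le\pi_i(1;H_{i-1},X)$, and $A=-1$ otherwise;
- the reward $R$ is the $\tilde U$-quantile of the conditional law of the $i$th reward given $(H_{i-1},X,A)$.

By induction on $i$, independent seeds $\xi_1,\dots,\xi_N$ produce a trial with the correct law. After changing conditional laws on null sets, we may assume that the conditions on $\pi_i$ and $R_i$ in Assumptions 1–3 hold for every history, covariate value and treatment.

Let
$$g_i^f(\xi)=\frac{R\,\phi(Af(X))}{\pi_i(A;H_{i-1},X)}$$
be the loss that the seed $\xi$ would contribute at step $i$. The function $g_i^f$ depends on $\xi_1,\dots,\xi_{i-1}$ through $H_{i-1}$. For every history and all $f,f'\in\mathcal F$,
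$$\int g_i^f\,\mathrm d\nu=L(f),\tag{5}$$
$$|g_i^f(\xi)-g_i^{f'}(\xi)|\le w_i(\xi)\,|f(X)-f'(X)|,\tag{6}$$
where $w_i\equiv r/e_i$. Identity (5) holds because the assignment probability cancels the denominator, and (6) holds because $\phi$ is 1-Lipschitz. We write $w_i$ as a function of the seed only for later use in Section 3.2.

Now draw $2N$ independent candidate seeds $\xi_i^+,\xi_i^-$, with covariates $X_i^+,X_i^-$. Independently of them, draw independent fair signs $\sigma_1,\dots,\sigma_N$. Run the trial on $\xi_i=\xi_i^{\sigma_i}$ and leave $\xi_i'=\xi_i^{-\sigma_i}$ unused. For each value of the signs this only permutes the candidates, so the $\xi_i$ and $\xi_i'$ are again $2N$ independent seeds. Define
$$S(f)=\sum_{i=1}^N\big[g_i^f(\xi_i')-g_i^f(\xi_i)\big]=\sum_{i=1}^N\sigma_i\big[g_i^f(\xi_i^-)-g_i^f(\xi_i^+)\big].\tag{7}$$
Both terms in each bracket use the history of the enrolled patients. Write $\mathbb E_\sigma$ for expectation over the signs with all candidates fixed.

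**Lemma 5** *Suppose (6) holds with positive functions $w_i$ that do not depend on the history. Let $v^2=\sum_{i=1}^N\sum_{s=\pm}w_i(\xi_i^s)^2$, and let $Q$ be the probability measure that places mass $w_i(\xi_i^s)^2/v^2$ at $X_i^s$ for each $(i,s)$. Then for all $f,f'\in\mathcal F$ and $\lambda\in\mathbb R$,*
$$\mathbb E_\sigma\exp\{\lambda[S(f)-S(f')]\}\le\exp\{\lambda^2v^2\|f-f'\|_{Q,2}^2\}.$$

Neither $v$ nor $Q$ depends on the signs. One sequence of ordinary nets therefore serves all $2^N$ possible histories.

### 3.2 Dependence on the Exploration Probability

A large weight can occur only when $U$ is close to $0$ or $1$, and this can be read from the seed without knowing the history. Using this fact in the choice of $w_i$ gives the following extension, which is not needed for Theorem 1.

**Theorem 6** *Let Assumptions 1–3 hold, and fix $f^\circ\in\mathcal F$ and $\delta>0$. With probability at least $1-2e^{-\delta}$,*
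$$L(\hat f_n)-L(f^\circ)\le\frac{8\,r\,(J+b\sqrt\delta)}{n_0+n}\Big(24n_0+12\sum_{j=1}^n\epsilon_j^{-1}+\delta\epsilon_n^{-2}\Big)^{1/2}.$$
*Under Assumption 4, the same bound holds for $\mathcal V(f^*)-\mathcal V(\hat f_n)$.*

**Remark 7** Let $n_0=O(n)$ and $\epsilon_j=\epsilon_0j^{-\beta}$ with $0\le\beta<1$. Theorem 6 gives a test regret of $O_p(n^{-(1-\beta)/2})$, whereas (3) tends to zero only for $\beta<1/4$. This rate is not new. It appears in Bibaut et al. (2021) and in Zhan et al. (2024), who prove a matching lower bound for policy learning. The theorem shows that the short argument also reaches it.

## 4. Discussion

The proof of (2) uses two properties of the weighted loss: the unbiasedness (5) and the history-free Lipschitz bound (6). It therefore applies to other Lipschitz losses and to any assignment scheme satisfying Assumption 2. Brackets serve only to produce nets, so a uniform covering entropy integral could replace $J$.

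The argument has two limitations. The covariate distribution must not respond to the history, since the candidates are drawn in advance. The entropy must also be controlled under the random measure $Q$, which the supremum in the definition of $J$ provides. The longer argument of Bibaut et al. (2021) needs brackets under only one measure and also yields fast rates under a variance condition. We do not recover those results.

## Appendix A. Preliminaries

We prove two standard facts. The first is Dudley's bound in exponential form.

**Lemma 8** *Let $Q$ be a finitely supported probability measure on $\mathcal X$, let $T\subset\mathcal F$ be finite with $f^\circ\in T$, and let $v>0$. Suppose that random variables $\{Y(f)\}_{f\in T}$ satisfy*
$$\mathbb E\exp\{\lambda[Y(f)-Y(f')]\}\le\exp\{\lambda^2v^2\|f-f'\|_{Q,2}^2\}$$
*for all $f,f'\in T$ and $\lambda\in\mathbb R$. Then for all $\lambda>0$,*
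$$\log\mathbb E\exp\Big\{\lambda\max_{f\in T}[Y(f)-Y(f^\circ)]\Big\}\le8\lambda vJ+16\lambda^2v^2b^2.$$

**Proof** By scaling, take $v=1$. Functions at distance zero have almost surely equal $Y$, so we identify them. Let $D=\|F\|_{Q,2}\le b$. We may assume $D>0$, since otherwise $T$ is a single point.

Put $\eta_k=2^{1-k}D$ and $m_k=N_{[]}(\eta_k,\mathcal F,L_2(Q))$. The set $T_0=\{f^\circ\}$ is an $\eta_0$-net of $T$. For $k\ge1$, cover $\mathcal F$ by $m_k$ brackets of size $\eta_k$, and choose one element of $T$ from each bracket that meets $T$. This gives an $\eta_k$-net $T_k$ of $T$ with $|T_k|\le m_k$. Since $T$ is finite, $T_K=T$ for some $K\ge1$.

Join each $f\in T_k$ to a nearest point $\rho_kf\in T_{k-1}$, and let $M_k=\max_{f\in T_k}[Y(f)-Y(\rho_kf)]$. Following these links down to $f^\circ$, and bounding a maximum of exponentials by their sum, we obtain
$$\max_{f\in T}[Y(f)-Y(f^\circ)]\le\sum_{k=1}^KM_k,\qquad\mathbb Ee^{tM_k}\le m_ke^{t^2\eta_{k-1}^2}\quad(t>0).$$
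The exponents $q_k=2^k+\sqrt{\log m_k}/(\lambda\eta_{k-1})$ satisfy $\sum_k1/q_k\le1$. Hölder's inequality gives
$$\log\mathbb Ee^{\lambda\sum_kM_k}\le\sum_{k=1}^K\Big(\frac{\log m_k}{q_k}+q_k\lambda^2\eta_{k-1}^2\Big)\le2\lambda\sum_{k=1}^K\eta_{k-1}\sqrt{\log m_k}+\lambda^2\sum_{k=1}^K2^k\eta_{k-1}^2.$$
We have $\eta_{k-1}=4(\eta_k-\eta_{k+1})$ and $\eta_1=D$, and the bracketing number is at least $m_k$ on $[\eta_{k+1},\eta_k]$. Hence $\sum_k\eta_{k-1}\sqrt{\log m_k}\le4J$. Finally, $\sum_k2^k\eta_{k-1}^2=16D^2\sum_k2^{-k}\le16b^2$. ■

The second fact compares value with hinge risk (Bartlett et al., 2006; Zhao et al., 2012, Theorem 3.2).

**Lemma 9** *Under Assumptions 1–4, inequality (4) holds for every bounded measurable $f$.*

**Proof** First, $\mu(X,a)\ge0$ almost surely for both treatments. Otherwise, with $B=\{x:\mu(x,a)<0\}$, we would have $L(-ta\mathbf 1_B)\to-\infty$ as $t\to\infty$, contradicting Assumption 4.

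Fix $x$ at which both means are nonnegative. Write $d=\mathcal D^*(x)$ and $\mu_a=\mu(x,a)$. For all real $t$,
$$\sum_{a=\pm1}\mu_a\phi(at)=\mu_{-d}[\phi(t)+\phi(-t)]+(\mu_d-\mu_{-d})\phi(dt)\ge2\mu_{-d}+(\mu_d-\mu_{-d})\mathbf 1\{\operatorname{sign}\{t\}\ne d\},$$
with equality at $t=d$. Setting $t=f(x)$ and integrating gives
$$0\le\mathcal V(\mathcal D^*)-\mathcal V(f)\le L(f)-L(\mathcal D^*)\le L(f)-L(f^*).$$
The choice $f=f^*$ shows that $\mathcal V(f^*)=\mathcal V(\mathcal D^*)$, and (4) follows. ■

## Appendix B. Proof of Lemma 5

**Proof** Fix the candidates. By (7), $S(f)-S(f')=\sum_i\sigma_id_i$, where $d_i$ is a function of $\sigma_1,\dots,\sigma_{i-1}$ only. By (6) and $(x+y)^2\le2x^2+2y^2$,
$$\tfrac12d_i^2\le c_i:=\sum_{s=\pm}w_i(\xi_i^s)^2\,[f(X_i^s)-f'(X_i^s)]^2,$$
and $c_i$ does not depend on any sign. Therefore
$$\mathbb E_\sigma\big(e^{\lambda\sigma_id_i}\mid\sigma_1,\dots,\sigma_{i-1}\big)=\cosh(\lambda d_i)\le e^{\lambda^2d_i^2/2}\le e^{\lambda^2c_i}.$$
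Integrate out $\sigma_N,\dots,\sigma_1$ in turn, and note that $\sum_ic_i=v^2\|f-f'\|_{Q,2}^2$. ■

## Appendix C. Proof of Theorem 1

**Proof** Put $\Delta=N[L(\hat f_n)-L(f^\circ)]$ and $G=S(\hat f_n)-S(f^\circ)$. We condition on two different sets of variables.

First fix the enrolled seeds $\xi_1,\dots,\xi_N$. This fixes $\hat f_n$ and every history, while each $\xi_i'$ still has law $\nu$. By (5) and then (1),
$$\mathbb E(G\mid\xi_1,\dots,\xi_N)=\Delta-\sum_{i=1}^N\big[g_i^{\hat f_n}(\xi_i)-g_i^{f^\circ}(\xi_i)\big]\ge\Delta.\tag{8}$$

Next fix the candidates instead. As the signs vary, $\hat f_n$ takes at most $2^N$ values. Let $T$ consist of these values and $f^\circ$. This set does not depend on the signs, so Lemmas 5 and 8 give, for $\lambda>0$,
$$\mathbb E_\sigma e^{\lambda G}\le\exp\{8\lambda vJ+16\lambda^2v^2b^2\}.\tag{9}$$

With $w_i\equiv r/e_i$, the quantity $v^2=2r^2(4n_0+\sum_j\epsilon_j^{-2})$ is a constant. By (8), Jensen's inequality and (9),
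$$\mathbb Ee^{\lambda\Delta}\le\mathbb Ee^{\lambda G}\le\exp\{8\lambda vJ+16\lambda^2v^2b^2\}.$$
Markov's inequality with $\lambda=\sqrt\delta/(4vb)$ gives $\mathbb P(\Delta>t)<e^{-\delta}$ for every $t>8v(J+b\sqrt\delta)$. Since $8\sqrt2<12$, this proves (2). Under Assumption 4, Lemma 9 transfers the bound to the test regret.

It remains to write the bound in the form (3). Let $\kappa=12(J+b\sqrt\delta)$. The right-hand side of (2) is at most
$$\frac1N\Big(2\kappa r\sqrt{n_0}+\frac{\kappa r\sqrt n}{\epsilon_n}\Big).$$
The first summand is covered by the first term of (3) if $C\ge24\max\{1,\sqrt b\}$. For $n\ge2$ we have $\epsilon_n\le1/2<\log^{3/2}n$, so the second summand is covered by the third term of (3) if $C\ge\kappa/(rbJ\sqrt\delta)$. For $n=1$ it is covered by the second term if $C\ge\kappa/(\epsilon_1b\delta)$. ■

## Appendix D. Proof of Theorem 6

**Proof** If a seed produces $A=1$, then $\pi_i(A;H_{i-1},X)\ge U$. If it produces $A=-1$, then $\pi_i(A;H_{i-1},X)\ge1-U$. Hence (6) holds with
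$$w_i(\xi)=\frac{r}{\max\{e_i,\min(U,1-U)\}},$$
and these weights satisfy
$$\int w_i^2\,\mathrm d\nu=2r^2\int_0^{1/2}\frac{\mathrm du}{\max\{e_i,u\}^2}\le\frac{4r^2}{e_i}.$$

Inequalities (8) and (9) remain valid, with $v$ now a function of the candidates. By (9), for each fixed $\lambda>0$,
$$\mathbb E\exp\{\lambda G-8\lambda vJ-16\lambda^2v^2b^2\}\le1.$$
Define
$$\bar v^2=\mathbb E(v^2\mid\xi_1,\dots,\xi_N)=\sum_{i=1}^N\Big[w_i(\xi_i)^2+\int w_i^2\,\mathrm d\nu\Big].$$
Apply Jensen's inequality given the enrolled seeds, using (8) and $\mathbb E(v\mid\xi_1,\dots,\xi_N)\le\bar v$. This yields
$$\mathbb E\exp\{\lambda\Delta-8\lambda\bar vJ-16\lambda^2\bar v^2b^2\}\le1.$$
By Markov's inequality, with probability at least $1-e^{-\delta}$,
$$\Delta\le8\bar vJ+16\lambda\bar v^2b^2+\delta/\lambda.\tag{10}$$

The variables $W_i=(\epsilon_nw_i(\xi_i)/r)^2$ are independent and lie in $[0,1]$, so $\mathbb Ee^{W_i}\le1+2\mathbb EW_i\le e^{2\mathbb EW_i}$. By Markov's inequality again, $\sum_iW_i\le2\sum_i\mathbb EW_i+\delta$ with probability at least $1-e^{-\delta}$. On this event,
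$$\bar v^2\le v_0^2:=r^2\Big(12\sum_{i=1}^Ne_i^{-1}+\delta\epsilon_n^{-2}\Big).$$
Take the constant $\lambda=\sqrt\delta/(4v_0b)$ in (10). On the intersection of the two events, $\Delta\le8v_0(J+b\sqrt\delta)$, which is the stated bound. Lemma 9 gives the statement about the test regret. ■
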